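\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Simplifying the Characterization of Maximum Nash Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For indivisible goods with additive utilities, Yuen and Suksompong characterized maximum Nash welfare by envy-freeness up to one good.
Their theorem concerns welfarist rules whose welfare function is continuous and strictly increasing on positive vectors, and profiles in which all agents can obtain positive utility together.
We give a shorter, self-contained proof based on a single strict inequality, which holds even without continuity.
\end{abstract}

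\section{Introduction} \label{sec:intro}

A standard way to divide indivisible goods is to score each allocation by a function of the agents' utilities and pick an allocation with the best score.
Rules of this form are called \emph{welfarist}, and scoring by the product of the utilities gives the \emph{maximum Nash welfare (MNW)} rule.
Under additive utilities, MNW guarantees \emph{envy-freeness up to one good (EF1)} whenever the product can be made positive \citep{CaragiannisKuMo19}.
\citet{Suksompong23} proved a converse for differentiable, additively separable welfare functions, and \citet{YuenSu23} extended it to all welfare functions that are continuous and strictly increasing on positive vectors.

We know of two proofs of the latter theorem.
Yuen and Suksompong obtain a functional equation by perturbing the value of a special good, and solve it using a density argument and an induction over the coordinates.
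\citet{CelineSuTe26}, whose work is the closest to ours and also covers relaxations of EF1, need only identical goods.
They let the number of goods tend to infinity to get a weak inequality, iterate this inequality on two coordinates, and pass to a second limit.
They then run the argument in reverse to get an equality, and apply the equality one coordinate at a time.
Thus, both proofs set out to show that \emph{equal} products have \emph{equal} welfare.
Both do so through an invariance lemma for pairs of coordinates, and both appeal to continuity at two separate stages along the way.

In this note, we show instead that a \emph{larger} product has \emph{larger} welfare.
A strict inequality leaves room for rounding, so it can be proved with finitely many profiles and for all coordinates at once.
The argument takes two paragraphs and involves no functional equation, no invariance lemma, and no limit of welfare values.
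The theorem then follows in a few lines, and only there is continuity needed.
We borrow two ingredients from \citet{CelineSuTe26}: the identical-good profiles, used earlier for additive rules by \citet{CelineSuYu26}, and the repeated application of one rescaling.\footnote{These ideas have older relatives. \citet{SegalHaleviSz19} used a forced equal split to single out the Nash rule in cake cutting, the midpoint of a rescaled simplex is central to the argument of \citet{Nash50}, and chaining comparisons across budget sets is the revealed-preference method of \citet{Samuelson48}.}
Our contribution is the choice of rescaling, namely a high root of the ratio of the two vectors being compared, which leads from one vector exactly to the other.

\section{Preliminaries} \label{sec:prelim}

We use the model of \citet{YuenSu23}.
A \emph{profile} specifies agents $N=\{1,\ldots,n\}$, a finite set $G$ of goods, and a value $u_i(g)\ge 0$ for each $i\in N$ and $g\in G$.
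Utilities are additive: agent $i$ values $S\subseteq G$ at $u_i(S)=\sum_{g\in S}u_i(g)$.
An \emph{allocation} $A=(A_1,\ldots,A_n)$ splits all of $G$ into possibly empty bundles, one per agent.
It is \emph{EF1} if $u_i(A_i)\ge u_i(A_j)-\max_{g\in A_j}u_i(g)$ whenever $i\ne j$ and $A_j\ne\emptyset$.
A profile is \emph{positive-admitting} if some allocation $A$ has $u_i(A_i)>0$ for all $i$, and \emph{identical-good} if each agent assigns the same value to all goods (this value may depend on the agent).

A \emph{welfare function} is a map $f_n:[0,\infty)^n\to[-\infty,\infty)$ that is non-decreasing in each coordinate.
The \emph{welfare} of $A$ is $f_n(u_1(A_1),\ldots,u_n(A_n))$.
We call an allocation of maximum welfare \emph{$f_n$-optimal}; these are the allocations that the welfarist rule with function $f_n$ can choose.
For a vector $x=(x_1,\ldots,x_n)$, we write $P(x):=x_1x_2\cdots x_n$.
In a positive-admitting profile, the \emph{MNW allocations} are the $P$-optimal ones.

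\section{The Result} \label{sec:result}

We begin with the inequality on which the characterization rests.

\begin{lemma} \label{lem:order}
Let $n\ge 2$, and let the welfare function $f_n$ be strictly increasing on $(0,\infty)^n$.
If every positive-admitting identical-good profile with $n$ agents has an $f_n$-optimal allocation that is EF1, then
\begin{align} \label{eq:order}
f_n(x)>f_n(y)\qquad\text{for all } x,y\in[0,\infty)^n \text{ with } P(x)>P(y).
\end{align}
\end{lemma}

\begin{proof}
Let $P(x)>P(y)$, so all entries of $x$ are positive.
We may assume the same of $y$, since raising its zero entries slightly preserves $P(x)>P(y)$ and does not lower $f_n(y)$.
At $p=0$, the function $p\mapsto\sum_{i\in N}(y_i/x_i)^p$ has value $n$ and derivative $\ln(P(y)/P(x))<0$.
Hence, for a large enough positive integer~$\ell$, the numbers
\[
r_i:=(y_i/x_i)^{1/\ell}\qquad(i\in N)
\]
sum to less than $n$.\footnote{This is an instance of the classical fact that power means tend to the geometric mean as the exponent tends to zero \citep{HardyLiPo34}.}
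We can therefore fix a positive integer $k$ with $\sum_{i\in N}(kr_i+1)\le kn$.

For any $z\in(0,\infty)^n$, consider the profile with $kn$ goods, each worth $z_i/k$ to agent $i$.
In an EF1 allocation, the bundle sizes differ by at most one, so they all equal $k$.
By hypothesis, the maximum welfare is thus $f_n(z)$.
On the other hand, there are enough goods to give every agent $i$ at least $\lfloor kr_i\rfloor+1$ of them, and hence utility greater than $r_iz_i$.
As $f_n$ is strictly increasing,
\begin{align} \label{eq:step}
f_n(z_1,\ldots,z_n)>f_n(r_1z_1,\ldots,r_nz_n).
\end{align}
Applying \eqref{eq:step} $\ell$ times, starting from $z=x$, gives $f_n(x)>f_n(r_1^\ell x_1,\ldots,r_n^\ell x_n)=f_n(y)$.
\end{proof}

We can now derive the theorem of Yuen and Suksompong in full.

\begin{theorem}[\citealp{YuenSu23}] \label{thm:main}
Let $n\ge 2$, and let the welfare function $f_n$ be continuous and strictly increasing on $(0,\infty)^n$.
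The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item In every positive-admitting profile with $n$ agents, all $f_n$-optimal allocations are EF1.
\item In every positive-admitting profile with $n$ agents, some $f_n$-optimal allocation is EF1.
\item The function $f_n$ has both of these properties:
\begin{enumerate}[label=(\roman*)]
\item For some continuous and strictly increasing $q:(0,\infty)\to(-\infty,\infty)$, we have $f_n(x)=q(P(x))$ for all $x\in(0,\infty)^n$.
\item If $x\in(0,\infty)^n$, $y\in[0,\infty)^n$, and $P(y)=0$, then $f_n(x)>f_n(y)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Under (c), the $f_n$-optimal allocations of a positive-admitting profile are exactly its MNW allocations: (ii) excludes every allocation that leaves an agent with zero utility, and (i) ranks the others by their products.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An $f_n$-optimal allocation always exists, so (a) implies (b).

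Assume (b), so that \eqref{eq:order} holds by Lemma~\ref{lem:order}.
Property (ii) is the case $P(y)=0$ of \eqref{eq:order}.
For (i), let $q(t):=f_n(t,1,\ldots,1)$ for $t>0$.
This function is continuous and strictly increasing, and it is finite because $q(t)>q(t/2)$.
By \eqref{eq:order}, we have $q(s)<f_n(x)<q(t)$ whenever $0<s<P(x)<t$.
Letting $s$ and $t$ tend to $P(x)$ yields $f_n(x)=q(P(x))$, so (c) holds.

Finally, as observed above, (c) $\Rightarrow$ (a) amounts to the result of \citet{CaragiannisKuMo19} that any MNW allocation $A$ of a positive-admitting profile is EF1.
For completeness, we include a version of their exchange argument.
Let $i\ne j$, and put $a:=u_i(A_i)>0$, $b:=u_j(A_j)>0$, and $M:=\max_{g\in A_j}u_i(g)$.
Moving a good $g\in A_j$ to agent $i$ cannot raise the product, so $(a+u_i(g))(b-u_j(g))\le ab$.
It follows that
\[
b\,u_i(g)\le(a+u_i(g))\,u_j(g)\le(a+M)\,u_j(g).
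\]
Summing over $g\in A_j$ and dividing by $b$, we get $u_i(A_j)\le a+M$, as EF1 requires.
\end{proof}

We close with two by-products of the proof.
First, the implications (a) $\Rightarrow$ (b) $\Rightarrow$ \eqref{eq:order} did not use continuity, and \eqref{eq:order} implies (a) because it forces every $f_n$-optimal allocation to maximize the product.
Hence, (a), (b), and \eqref{eq:order} are equivalent for \emph{every} welfare function that is strictly increasing on $(0,\infty)^n$.
On positive-admitting profiles, a discontinuous function satisfying these conditions can at most break ties among the MNW allocations.\footnote{Property (i) does require continuity. Let $f_n(x)$ equal $P(x)$ if $P(x)<1$, $1+x_1/(1+x_1)$ if $P(x)=1$, and $P(x)+1$ if $P(x)>1$. This welfare function satisfies \eqref{eq:order} but is not a function of the product.}

Second, the simplification does not depend on restricting attention to EF1.
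For any fixed positive integer $d$, \citet{CelineSuTe26} derive (c) with EF1 weakened to envy-freeness or proportionality up to $d$ goods.
With $kn$ identical goods of positive value, either notion gives every agent at least $k-d$ goods, and therefore at most $K:=k+(n-1)d$ goods.
In the proof of Lemma~\ref{lem:order}, take $k$ so large that $\sum_{i\in N}(Kr_i+1)\le kn$, and let each good be worth $z_i/K$ to agent $i$.
The maximum welfare is then at most $f_n(z)$, while some allocation still gives every agent $i$ utility greater than $r_iz_i$.
Thus \eqref{eq:step} holds under the weaker hypothesis too, and the rest of the derivation of (c) is unchanged.

\begin{thebibliography}{9}

\bibitem[Caragiannis et~al.(2019)]{CaragiannisKuMo19}
Ioannis Caragiannis, David Kurokawa, Herv\'e Moulin, Ariel~D. Procaccia, Nisarg Shah, and Junxing Wang.
\newblock The unreasonable fairness of maximum Nash welfare.
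\newblock \emph{ACM Transactions on Economics and Computation}, 7(3):12:1--12:32, 2019.

\bibitem[Celine, Suksompong, and Teh(2026)]{CelineSuTe26}
Karen~Frilya Celine, Warut Suksompong, and Nicholas Teh.
\newblock Characterizing maximum Nash welfare: Envy-freeness and proportionality.
\newblock arXiv:2610.36712, 2026.

\bibitem[Celine, Suksompong, and Yuen(2026)]{CelineSuYu26}
Karen~Frilya Celine, Warut Suksompong, and Sheung~Man Yuen.
\newblock On the fairness of additive welfarist rules.
\newblock \emph{ACM Transactions on Economics and Computation}, 14(2):5:1--5:50, 2026.

\bibitem[Hardy et~al.(1934)]{HardyLiPo34}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\newblock \emph{Inequalities}.
\newblock Cambridge University Press, 1934.

\bibitem[Nash(1950)]{Nash50}
John~F. Nash.
\newblock The bargaining problem.
\newblock \emph{Econometrica}, 18(2):155--162, 1950.

\bibitem[Samuelson(1948)]{Samuelson48}
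Paul~A. Samuelson.
\newblock Consumption theory in terms of revealed preference.
\newblock \emph{Economica}, 15(60):243--253, 1948.

\bibitem[Segal-Halevi and Sziklai(2019)]{SegalHaleviSz19}
Erel Segal-Halevi and Bal\'azs Sziklai.
\newblock Monotonicity and competitive equilibrium in cake-cutting.
\newblock \emph{Economic Theory}, 68(2):363--401, 2019.

\bibitem[Suksompong(2023)]{Suksompong23}
Warut Suksompong.
\newblock A characterization of maximum Nash welfare for indivisible goods.
\newblock \emph{Economics Letters}, 222:110956, 2023.

\bibitem[Yuen and Suksompong(2023)]{YuenSu23}
Sheung~Man Yuen and Warut Suksompong.
\newblock Extending the characterization of maximum Nash welfare.
\newblock \emph{Economics Letters}, 224:111030, 2023.

\end{thebibliography}

\end{document}
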